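# Debiased Order Statistics: Gaussian Size and Power for Every Symmetric Norm in Exponentially High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many global tests apply a symmetric norm to a vector of studentized means. When the norm aggregates many coordinates, their small departures from normality accumulate, and Gaussian theory no longer describes the test. We construct a single vector from $U$-statistics of growing order to replace the ordered absolute $t$-statistics. Every symmetric norm of this vector has asymptotically the distribution it would have for Gaussian data with known variances, under the null and under alternatives. The correlation matrix is arbitrary and unknown, the dimension can be $\exp(n^c)$, and only a third moment condition on linear projections is needed. The result covers the $(s_0,p)$-norms for all $s_0$ and $p$, their adaptive combinations, and every admissible Gaussian test that is symmetric in the two-sided $P$-values. For uncorrelated coordinates, it follows that every detection problem invariant under permutations and sign changes has asymptotically the same minimax power as its Gaussian version.

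**Keywords:** high dimensional tests, $U$-statistics, symmetric norms, data-adaptive tests, minimax testing.

## 1. Introduction

No single norm detects both sparse and dense signals well. Zhou, Zhang, Zhou and Liu (2018) therefore proposed the $(s_0,p)$-norm, the $L_p$-norm of the $s_0$ largest absolute coordinates, and combined several such tests through their smallest $P$-value. Their simulations favour taking $s_0$ near the number of signals. Their theory requires $s_0^2\log d=O(n^\delta)$ with $\delta<1/7$, and in their Table 1 a nominal 5% test has size as low as 0.4% when $s_0$ is large. This paper asks whether the exact size and the Gaussian power of such tests can be recovered with no restriction on the norm or the correlations. We show that they can.

### 1.1. General setup

Let $X_1,\dots,X_n$ be i.i.d. in $\mathbb R^d$ with mean $m$, variances $\sigma_j^2>0$ and correlation matrix $\mathbf R$, all unknown. We test $H_0:m=0$. Put $\theta_j=\sqrt n\,m_j/\sigma_j$. Our benchmark is the *Gaussian experiment*, in which $\mathbf R$ is known and one observes
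$$\theta+G,\qquad G\sim N(0,\mathbf R).$$
A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates.

### 1.2. Special cases and applications

The following tests have a ball of a symmetric norm as their acceptance region:

- the $(s_0,p)$-norm tests, for $1\le s_0\le d$ and $1\le p\le\infty$;
- Fisher's, the rank truncated product and the harmonic mean combinations of two-sided $P$-values;
- minimum $P$-value combinations of any of these.

The class is exhaustive in the following sense. For nonsingular $\mathbf R$, an admissible test in the Gaussian experiment has a convex acceptance region (Birnbaum, 1955). A nontrivial admissible test that depends only on the ordered two-sided $P$-values is thus a symmetric norm test.

Two-sample problems and $U$-statistic parameters fit the setup if $X_i$ is the unbiased estimate from the $i$th of $n$ disjoint blocks of data. The assumptions and the benchmark then refer to these block estimates.

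### 1.3. Background and existing work

For the maximum norm, Gaussian approximation holds in exponential dimension (Chernozhukov, Chetverikov and Kato, 2017). Nearly optimal rates under general covariance are now known (Chernozhukov et al., 2026; Lopes and Masini, 2026). Giessing and Fan (2020) treat $L_p$-norms, with bounds that are polynomial in the dimension or rank when $p$ is fixed. Ma, Feng and Wang (2024) treat $(s_0,2)$-norms with $s_0$ proportional to $d$, for mixing coordinates and $d=o(n^2)$. Similar difficulties of calibration affect thresholding tests (Delaigle, Hall and Jin, 2011; Zhong, Chen and Xu, 2013).

For sums of integer powers, the bias can be removed by deleting diagonal terms (Chen and Qin, 2010; He, Xu, Wu and Pan, 2021). The preprint arXiv:2612.46431 bootstraps such statistics of growing order jointly with a maximum, under a projection moment condition. These $U$-statistics are our raw material. A general symmetric norm is not a sum over coordinates, so it has no diagonal to delete. Moreover, general invariance principles for polynomials stop at degree $o(\log n)$ (Huang, Austern and Orbanz, 2024), while we need degree $n^c$.

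### 1.4. Our contributions

- We construct a vector $\widehat Y$, not depending on the norm, that reproduces the Gaussian distribution of every symmetric norm (Theorem 3.1).
- We show that the adaptive test over a growing family of norms has asymptotically exact size and the power of its Gaussian counterpart (Theorem 3.2).
- For $\mathbf R=I$, we show that the Gaussian minimax power against any symmetric set of alternatives is attained without normality or independence of the coordinates (Theorem 3.3).

Several ingredients are borrowed. Lemma A.2 is a form of Kane's (2011) strong anti-concentration. Its use in a replacement argument follows Kane (2011) and Kelley and Meka (2022). Lemma A.3 quantifies the limit theorem of Dynkin and Mandelbaum (1983). Unbiased estimation of polynomial approximations is familiar from functional estimation (Cai and Low, 2011). The random subsampling in Lemma C.1 is in the spirit of Kozbur (2021).

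### 1.5. Notation

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\zeta$ for an independent $N(0,1)$ variable, and $\mathrm{He}_k$ for the monic Hermite polynomials. Set $\operatorname{osc}_E F=\sup_EF-\inf_EF$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

### 1.6. Paper organization

Section 2 defines the tests, Section 3 states their properties, and Section 4 discusses limitations. Appendices A–D contain the proofs.

## 2. Methodology

The procedure has one integer tuning parameter $\Lambda$. We set $\varepsilon=\Lambda^{-a}$ and $D=\Lambda^{a+3}$, where $a$ is a large absolute integer.

### 2.1. Debiased order statistics

#### 2.1.1. Motivation

The sum of the $k$ largest $|y_j|$ equals
$$\min_{t\ge0}\Big\{kt+\sum_j(|y_j|-t)_+\Big\}.\tag{2.1}$$
Hence a family of additive statistics determines every symmetric norm. We expand $(|y|-t)_+$ in Hermite polynomials and replace $\mathrm{He}_k(y_j)$ by a $U$-statistic. Under $H_0$ this $U$-statistic has mean exactly zero for $k\ge1$, whatever the distribution.

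#### 2.1.2. The statistic

Split the data into a pilot sample of size $\lfloor n/\Lambda^2\rfloor$, then $B=\Lambda^3$ reference blocks of size $2\lfloor n/\Lambda^5\rfloor$, and a main sample containing the rest.

Pair the pilot observations and divide the pairs into $\Lambda$ equal groups, discarding any remainder. Average $(X_j-X_j')^2/2$ in each group. Let $\hat\sigma_j$ be the square root of the median of these averages, divided by $1-2\varepsilon$. If the median vanishes, take $\hat\sigma_j=1$.

For the main sample $X_1,\dots,X_{n'}$, define
$$H_k=\sum_{j=1}^d\Big(\frac{\sqrt{n'}}{\hat\sigma_j}\Big)^k\binom{n'}k^{-1}\sum_{i_1<\dots<i_k}X_{i_1j}\cdots X_{i_kj},$$
$$\widehat L(t)=2d\int_t^\infty(y-t)\phi(y)\,dy+2\phi(t)\sum_{2\le k\le D,\ k\text{ even}}\frac{\mathrm{He}_{k-2}(t)}{k!}H_k.\tag{2.2}$$
The recursion for elementary symmetric polynomials gives all the $H_k$ in $O(n'dD)$ operations. Put $\widehat T_0=0$ and
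$$\widehat T_k=\min_{0\le t\le3\Lambda}\{kt+\widehat L(t)_+\},\qquad \widehat Y_k=\widehat T_k-\widehat T_{k-1},\qquad1\le k\le d.$$
The sequence $\widehat T_k$ is concave and nondecreasing, so $\widehat Y_1\ge\dots\ge\widehat Y_d\ge0$. The test statistic for a symmetric norm is $\|\widehat Y\|$.

### 2.2. Data-adaptive combined test

In the $b$th reference block, pair the observations and form the differences $(X-X')/\sqrt2$. Apply the same construction to these differences, with the same $\hat\sigma_j$, to obtain $\widehat Y^b$.

Given symmetric norms $\|\cdot\|_{[1]},\dots,\|\cdot\|_{[J]}$, set
$$\widehat V(x)=\max_{l\le J}\frac1B\#\{b:\|\widehat Y^b\|_{[l]}<\|x\|_{[l]}\}.$$
This is one minus the smallest estimated $P$-value. As in the low cost scheme of Zhou et al. (2018), the replicates are reused: let $\hat q$ be the empirical $(1-\alpha)$-quantile of the values $\widehat V(\widehat Y^b)$.

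The test rejects if $\widehat V(\widehat Y)>\hat q$. It also rejects if
$$\max_j\sqrt n\,|\tilde m_j|/\hat\sigma_j>\Lambda/2,\tag{2.3}$$
where $\tilde m_j$ is the median of $\Lambda$ group means from the main sample. This screen handles signals too large for the expansion (2.2).

## 3. Theoretical properties

### 3.1. Assumptions

- **(M)** $\mathbb E|v^\top(X_1-m)|^3\le K^3\{\operatorname{Var}(v^\top X_1)\}^{3/2}$ for all $v\in\mathbb R^d$.
- **(A)** $C_0(K+\log d)\le\Lambda\le n^{c_0}$.

The theorems assert the existence of absolute constants $a,C_0,c_0>0$ for which their conclusions hold. With $\Lambda=\lfloor n^{c_0}\rfloor$, both $\log d$ and $K$ can grow as a power of $n$.

Assumption (M) holds with bounded $K$ for linear images of independent variables with bounded standardized third moments, for log-concave laws, and for multivariate $t$ laws with at least four degrees of freedom. It does not restrict $\mathbf R$, which may be singular.

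### 3.2. Theoretical properties of the individual statistics

Let $\mathcal U(\theta)=\{\theta':|\theta_j'-\theta_j|\le|\theta_j|/\Lambda\text{ for all }j\}$.

**Theorem 3.1.** *Assume (A), (M) and $\|\theta\|_\infty\le\Lambda$. For every symmetric norm and every $z$,*
$$\inf_{\theta'\in\mathcal U(\theta)}\mathbb P(\|\theta'+G\|\le z)-\frac C\Lambda\ \le\ \mathbb P(\|\widehat Y\|\le z)\ \le\ \sup_{\theta'\in\mathcal U(\theta)}\mathbb P(\|\theta'+G\|\le z)+\frac C\Lambda.$$
*In particular, under $H_0$,*
$$\sup_{\|\cdot\|\text{ symmetric}}\ \sup_z\big|\mathbb P(\|\widehat Y\|\le z)-\mathbb P(\|G\|\le z)\big|\le C/\Lambda.$$

The relative fluctuation of $\|G\|$ can be of order $d^{-1/2}$, which is exponentially small in a power of $n$. An approximation to $\|G\|$ with relative error $n^{-C}$ would therefore not suffice.

The proof, in Appendix B.1, has three main parts. We couple $\widehat L$ with its Gaussian version, with an error that is small relative to the fluctuation of that version. We then use the Gaussian correlation inequality to bound these fluctuations by the fluctuation of the norm. Finally, log-concavity converts the error into a small change of probability.

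### 3.3. Theoretical properties of the combined test

Let $F_l$ be the distribution function of $\|G\|_{[l]}$, and put $V(x)=\max_lF_l(\|x\|_{[l]})$. Let $q_u$ be the $u$-quantile of $V(G)$. The minimum $P$-value test in the Gaussian experiment has power $\beta_\alpha(\theta)=\mathbb P\{V(\theta+G)>q_{1-\alpha}\}$. We set $\beta_\alpha=0$ for $\alpha\le0$.

**Theorem 3.2.** *Assume (A) and (M). Under $H_0$, the test of Section 2.2 rejects with probability within $CJ/\Lambda$ of $\alpha$. For every $\theta\in\mathbb R^d$, it rejects with probability at least*
$$\inf_{\theta'\in\mathcal U(\theta)}\beta_{\alpha-CJ/\Lambda}(\theta')-C/\Lambda.$$

For example, if $\log^2d=o(\Lambda)$, one can combine all dyadic $s_0\le d$ and all $p\in\{1,\dots,\lceil\log d\rceil,\infty\}$.

We turn to optimality. For $\Theta\subset\mathbb R^d$, let $\beta^*_\alpha(\Theta)$ be the largest worst-case power over $\Theta$ among all level $\alpha$ tests in the Gaussian experiment with $\mathbf R=I$.

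**Theorem 3.3.** *Assume (A). Let $\Theta$ be invariant under permutations and sign changes, and let $C/\Lambda\le\alpha<1$. There are a symmetric norm and a nominal level, depending only on $(\Theta,\alpha,\Lambda)$, for which the test of Section 2.2 has the following properties.*

1. *Its size is at most $\alpha$ under every null law satisfying (M).*
2. *Its power is at least $\beta_\alpha^*(\Theta)-C/(\alpha\Lambda)$ under every law satisfying (M) with $\mathbf R=I$ and $\theta\in(1+2/\Lambda)\Theta$.*

Gaussian data form a submodel, so no level $\alpha$ test has worst-case power above $\beta^*_\alpha(\Theta)$ on $\Theta$. Theorem 3.3 thus transfers sharp constants as well as rates. It applies, for instance, to the sparse detection boundary of Ingster (1997) and Donoho and Jin (2004). Taking $\Theta$ to be a union over sparsity levels gives the adaptive version.

## 4. Summary and discussion

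Unknown scales, skewness, heavy tails and unknown correlations cost nothing asymptotically for symmetric norm tests, provided the order statistics are debiased first.

There are three limitations. The constants $a$ and $c_0$ are not computed, and the proof gives a very small $c_0$; we make no claim about small samples. Assumption (M) needs far fewer moments than the coordinatewise conditions of Zhou et al. (2018), but it concerns all directions and is not implied by them. Finally, nonconvex acceptance regions, such as that of higher criticism, are not covered.

## Appendix A. Useful lemmas

**Lemma A.1.** *Let $G\sim N(0,\mathbf R)$, let $\mathcal K,\mathcal K'$ be convex sets, and let $f$ be a convex function.*

*(a) (Prékopa, 1973.) For $0<\kappa<1$,*
$$\mathbb P(G\in(1-\kappa)\mathcal K+\kappa\mathcal K')\ge\mathbb P(G\in\mathcal K)^{1-\kappa}\mathbb P(G\in\mathcal K')^\kappa.$$
*Hence $(\vartheta,u)\mapsto\mathbb P(f(\vartheta+G)\le u)$ is log-concave. If $\mathcal K=-\mathcal K$, then $\mathbb P(\vartheta+G\in\mathcal K)\le\mathbb P(G\in\mathcal K)$.*

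*(b) (Ehrhard, 1983.) The function $u\mapsto\Phi^{-1}(\mathbb P(f(G)\le u))$ is concave.*

*(c) (Royen, 2014.) If $\mathcal K,\mathcal K'$ are closed and origin symmetric, then $\mathbb P(G\in\mathcal K\cap\mathcal K')\ge\mathbb P(G\in\mathcal K)\mathbb P(G\in\mathcal K')$.*

*(d) (Nazarov, 2003.) For every nonempty index set $I$, $\mathbb P(t<\max_{j\in I}|G_j|\le t+u)\le Cu\sqrt{\log(2d)}$.*

We also use Auerbach's lemma: a finite dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.

Let $Z$ be standard Gaussian in any dimension. Let $\mathcal L$ be the operator that multiplies Hermite polynomials of total degree $k$ by $k$. Equivalently, $\mathcal LP(x)=x^\top\nabla P(x)-\operatorname{tr}\nabla^2P(x)$.

**Lemma A.2.** *Let $P$ be a polynomial of degree at most $D\ge1$, and let $0<\delta<1$. With $H=(2D/\delta)^C$, the following hold for all $k\ge1$ with probability at least $1-\delta$:*
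$$\|\nabla^kP(Z)\|_{\rm HS}\le H^k|P(Z)|,\qquad\Big|\binom{\mathcal L}kP(Z)\Big|\le H^k|P(Z)|.$$

Let $\xi_1,\dots,\xi_n$ be i.i.d. and centered, with identity covariance, and suppose they satisfy (M). For a polynomial $P$, define
$$U(P)=\sum_{k\ge0}\frac{n^{k/2}}{k!}\binom nk^{-1}\sum_{i_1<\dots<i_k}\big(\mathbb E\nabla^kP(Z)\big)[\xi_{i_1},\dots,\xi_{i_k}].$$
The map $U$ is linear and fixes constants.

**Lemma A.3.** *Let $P_1,\dots,P_M$ have degree at most $D$, let $0<\delta<1$, and let $n\ge(2KMD/\delta)^C$. Then $(\xi_i)$ and $Z$ can be coupled so that, with probability at least $1-\delta$,*
$$|U(P_l)-P_l(Z)|\le\delta|P_l(Z)|\qquad\text{for all }l\le M.$$

## Appendix B. Proof of main results

A quantity is *negligible* if it is $O(e^{-\Lambda/2})$; we write $\mathrm{negl}$ for such terms. We choose $C_0$ and $c_0$ after $a$. By (A), fixed powers of $d$ and $\Lambda$ are then much smaller than $e^{\Lambda/4}$, and $n'$ exceeds every required power of $\Lambda$.

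### B.1. Proof of Theorem 3.1

**Step (i): reduction to Gaussian polynomials.** Put $\rho_j=\sigma_j/\hat\sigma_j$. By the von Bahr–Esseen inequality with exponent $3/2$, each pilot group average is within a factor $1\pm\varepsilon$ of $\sigma_j^2$ with probability at least $0.99$. Taking medians gives
$$1-3\varepsilon\le\rho_j\le1-\varepsilon\quad\text{for all }j,\tag{B.1}$$
except with negligible probability. We condition on a pilot sample satisfying (B.1).

Write $(X_{ij}-m_j)/\sigma_j=a_j^\top\xi_i$ and $G_j=a_j^\top Z$, with unit vectors $a_j\in\mathbb R^{\operatorname{rank}\mathbf R}$. Set $\vartheta_j=\sqrt{n'}m_j/\hat\sigma_j$ and $Y=\vartheta+G$. Since $Y$ determines $Z$, we identify functions of the two.

Put $r=\Lambda^{-4}$ and $\eta=\Lambda^{-14}$. Call $j$ and $l$ *neighbours* if $\min_\pm\|a_j\pm a_l\|_2\le r$; this includes $j=l$. For $\mu=2^{\lfloor\log_2d\rfloor},\dots,2,1$ in turn, remove the largest set $I$ of remaining indices in which every index has at least $\mu$ neighbours. This partitions the indices into at most $\Lambda$ *classes* $I$, each with its own $\mu$.

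By maximality at the preceding stage, each nonempty $I'\subset I$ contains an index with fewer than $2\mu$ neighbours in $I'$. Deleting such indices one at a time shows that
$$I'\text{ contains at most }4\mu|I'|\text{ ordered pairs of neighbours.}\tag{B.2}$$

For a class $I$ and a vector $y$, order the numbers $\pm y_j$, $j\in I$, as $y_{(1)}\ge\dots\ge y_{(2|I|)}$. For $t\in\mathbb R$ and $0\le k\le|I|$, define
$$N(t)=\#\{l:y_{(l)}>t\},\qquad\bar N(t)=N(t)+\mu,\qquad L(t)=\sum_l(y_{(l)}-t)_+,$$
$$T_k=\sum_{l\le k}y_{(l)},\qquad\Delta_k(t)=kt+L(t)-T_k\ge0,\qquad b_k=\min(k,\sqrt{\mu k}).$$
We display $I$ or $y$ only when needed. For weights $w_j\in[0,1]$, let
$$L^w(t)=\sum_{j\in I}w_j\{(y_j-t)_++(-y_j-t)_+\}.$$
For an additive function $F=\sum_jf_j(y_j)$, put
$$\mathcal MF=\sum_j\mathbb E_\zeta f_j\Big(x_j+\sqrt{1-\rho_j^2}\,\zeta\Big),\qquad x_j=\vartheta_j+\rho_j(y_j-\vartheta_j).$$

Let $h_{jk}=\mathcal M\,\mathrm{He}_k(y_j)=\rho_j^k\mathrm{He}_k(x_j/\rho_j)$. Its expectation at $Z+v$ is $(\vartheta_j+\rho_ja_j^\top v)^k$. Expanding $X_{ij}/\hat\sigma_j=\vartheta_j/\sqrt{n'}+\rho_ja_j^\top\xi_i$ therefore shows that $U(h_{jk})$ is the $j$th term of $H_k$.

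For $k\ge2$ we have $\int_t^\infty(y-t)\mathrm{He}_k(y)\phi(y)\,dy=\phi(t)\mathrm{He}_{k-2}(t)$. Thus, for $t\ge0$,
$$\widehat L=\sum_I\widehat L_I,\qquad\widehat L_I(t)=U(S(t)),\qquad S(t)=\sum_{j\in I}\sum_{k\le D}\mathbb E[(|\zeta|-t)_+\mathrm{He}_k(\zeta)]\frac{h_{jk}}{k!}.$$
By Parseval's identity, the untruncated series is $\mathcal ML(t)$. If $\|G\|_\infty\le\Lambda$, Cramér's bound $|\mathrm{He}_k(x)|\le2\sqrt{k!}\,e^{x^2/4}$ gives $|h_{jk}|/\sqrt{k!}\le2e^{2\Lambda^2-\varepsilon k}$. Since $\varepsilon D=\Lambda^3$,
$$S(t)=\mathcal ML(t)+\mathrm{negl}.\tag{B.3}$$

**Step (ii): three Gaussian lemmas.** Let $\gamma\le\eta$ be a fixed negative power of $\Lambda$. From now on $A$ denotes a quantity $(\Lambda/\gamma)^C$, which may change from line to line. *It does not depend on $\varepsilon$.* We take $a$ large in terms of $\gamma$, so that $\sqrt\varepsilon A\le\gamma$ at each occurrence. Put $\omega_j=(1-\rho_j)/(3\varepsilon)\in[0,1]$.

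**Lemma B.1.** *There is a polynomial $\pi$ of degree $D_0\le A$ with the following property. Define $\tilde L$ and $\tilde L^w$ by replacing $(\cdot)_+$ with $\pi$, and let $\mathcal W=\{(\omega_j^l)_j:0\le l\le D_0\}$. There is a set $\mathcal G\subset\{y:\|y-\vartheta\|_\infty\le\Lambda\}$ with $\mathbb P(Y\in\mathcal G)\ge1-1/\Lambda$ on which, for every class and every $w\in\mathcal W$:*

*(a) $\bar N(t-\eta)\le C\bar N(t)$ for all $t$.*

*(b) For $|t|\le4\Lambda$,*
$$|L(t)-\tilde L(t)|+|\mathcal ML(t)-\mathcal M\tilde L(t)|\le\gamma\sqrt{\mu\bar N(t)},\qquad|L^w(t)-\tilde L^w(t)|\le A\sqrt{\mu\bar N(t)}.$$

*(c) For $|t|\le3\Lambda$ and $|h|\le\eta$,*
$$L(t+h)+L(t-h)-2L(t)\le A\Big\{\bar N(t)h^2+\sqrt{\mu\bar N(t)}\Big\}.$$

*(d) $\mathcal G$ is partitioned into cells of probability at least $e^{-A}$. For $y,y'$ in one cell, all $k$ and $|t|\le4\Lambda$,*
$$|T_k(y)-T_k(y')|\le C\gamma b_k,\qquad|L^w(t;y)-L^w(t;y')|\le A\sqrt{\mu\bar N(t;y)}.$$

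We have $\Delta_k(t)\ge\Delta_k(t)-\Delta_k(t+\eta)\ge\eta\{N(t+\eta)-k\}$. Part (a) then gives, on $\mathcal G$ and for $k\ge\mu$,
$$\bar N(t)\le C\eta^{-1}\{k+\Delta_k(t)\},\qquad\sqrt{\mu\bar N(t)}\le C\eta^{-1}\{b_k+\Delta_k(t)\}.\tag{B.4}$$

Fix the norm and $z$. We may assume $\mathbb P(\|G\|\le z)\ge8/\Lambda$, since smaller $z$ are then handled by monotonicity and Lemma A.1(a).

For a nonnegative array $\lambda=(\lambda_{I,k})_{k\ge1}$, write $F_\lambda=\lambda\cdot T=\sum_{I,k}\lambda_{I,k}T_{I,k}$. Let $\mathcal F$ consist of all $\lambda\ne0$ with $F_\lambda\le\|\cdot\|$. Rearranging a norming functional within each class shows that $\|y\|=\max_{\lambda\in\mathcal F}F_\lambda(y)$.

Each $F_\lambda(G)$ has a continuous law, by homogeneity. Define its *width* $W_\lambda>0$ and the convex functions $f_\lambda$, $f$ by
$$\mathbb P(z-W_\lambda<F_\lambda(G)\le z)=1/\Lambda,\qquad f_\lambda=(F_\lambda-z)/W_\lambda,\qquad f=\sup_{\lambda\in\mathcal F}f_\lambda.$$
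Thus $f(y)\le0$ if and only if $\|y\|\le z$.

**Lemma B.2.** *For all $\lambda\in\mathcal F$, and with an absolute $C_1\ge1$:*

*(a) $\mathbb P(f_\lambda(G)\le-x)\le e^{-x/\Lambda}$ for $x\ge1$;*

*(b) $\lambda\cdot b\le\Lambda^{10}W_\lambda$;*

*(c) $\mathbb P(f(G)\le-1/2)\ge\exp(-\Lambda^{C_1})$.*

The next lemma is the central one. It bounds the oscillation of additive statistics by the widths of the norm.

**Lemma B.3.** *Let $u\ge1$ and $E\subset\mathcal G\cap\{f\le u\}$. For each class put $o(t)=\max_{w\in\mathcal W}\operatorname{osc}_E\tilde L^w(t)$. For every $y\in E$ there is a nonnegative array $g$ such that $\lambda\cdot g\le AuW_\lambda$ for all $\lambda\in\mathcal F$, and*
$$\min\{o(t),\bar N(t;y)\}\le A\{g_k+\Delta_k(t;y)\}$$
*for every class, $\mu\le k\le|I|$ and $0\le t\le3\Lambda$.*

We now fix $\tau=\Lambda^{-C_1-1}$ and $\gamma=\tau\Lambda^{-26}$. This determines how large $a$ must be.

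**Step (iii): approximation of $\widehat L_I$.** Since $k\le\sqrt d\,b_k$, Lemma B.2(b) gives $f\le2\Lambda^{11}\sqrt d$ on $\mathcal G$. Thus $\mathcal G$ is the union of
$$E_0=\mathcal G\cap\{f\le1\},\qquad E_i=\mathcal G\cap\{2^{i-1}<f\le2^i\},\quad1\le i\le\Lambda.$$
We discard sets of probability zero whenever they arise. On $E_i$, the function $o(t)$ is the one defined by $E=E_i$.

For each class, the polynomials $\tilde L^w(t)$ lie in
$$\mathcal P=\operatorname{span}\Big\{\sum_{j\in I}\omega_j^ly_j^k:0\le k,l\le D_0\Big\},$$
which has dimension at most $A$. Take an Auerbach basis of $\mathcal P$ modulo constants for the norm $\operatorname{osc}_{E_i}$. Add constants so that its elements are bounded by 1 on $E_i$, and apply Lemma A.2 to them. Doing so for all classes and all $i$, we obtain sets $E_i'\subset E_i$, with total loss of probability at most $1/\Lambda$, on which
$$\Big|\binom{\mathcal L}lP\Big|\le A^l\operatorname{osc}_{E_i}P\qquad(P\in\mathcal P,\ l\ge1).$$

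By Mehler's formula, $\mathcal M$ acts on the $j$th summand as $\rho_j^{\mathcal L}$. The binomial theorem gives
$$\mathcal M\tilde L(t)-\tilde L(t)=\sum_{l=1}^{D_0}(-3\varepsilon)^l\binom{\mathcal L}l\tilde L^{\omega^l}(t).$$
Together with (B.3) and Lemma B.1(b), this yields on $E_i'$
$$\max\{|S(t)-L(t)|,\,|S(t)-\tilde L(t)|\}\le\varepsilon A\,o(t)+2\gamma\sqrt{\mu\bar N(t)}.\tag{B.5}$$

Next apply Lemma A.3, with $\delta=\varepsilon/(CD)$, to the following polynomials for all classes at once:

- for each $i$, an Auerbach basis of $\operatorname{span}\{S(t):t\ge0\}$ modulo constants for $\operatorname{osc}_{E_i'}$, shifted to be bounded by 1 on $E_i'$;
- the polynomials $S(t)$ at $D+1$ Chebyshev nodes in each interval of a partition of $[0,3\Lambda]$ into intervals of length $\varepsilon/\Lambda^2$.

Their number is at most a fixed power of $\Lambda$. Suppose that the coupling succeeds and that $Y=y\in E_i'$. The first list gives
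$$|\widehat L_I(t)-S(t)|\le\varepsilon\operatorname{osc}_{E_i'}S(t).\tag{B.6}$$

To use the second list, note that $(\widehat L_I-S)/\phi$ is a polynomial in $t$ of degree at most $D$. The logarithmic derivatives of $\phi(t)$ and $\mathcal ML(t)$ are $O(\Lambda/\varepsilon)$, the latter by Mills' ratio. Both functions therefore vary by at most a factor 2 on each interval. The Lebesgue constant of the nodes is at most $D$, so $|\widehat L_I-\mathcal ML|\le\varepsilon\mathcal ML+\mathrm{negl}$ on $[0,3\Lambda]$. With $\ell=C\sqrt\varepsilon\Lambda$, it follows that
$$(1-\varepsilon)\sum_{j\in I}(|y_j|-\ell-t)_+-\mathrm{negl}\le\widehat L_I(t)\le(1+\varepsilon)\sum_{j\in I}(|y_j|+\ell-t)_++\mathrm{negl}.\tag{B.7}$$
By Lemma B.1(a), this implies
$$|\widehat L_I(t)-L(t)|\le\sqrt\varepsilon A\bar N(t).\tag{B.8}$$

We claim the sharper bound
$$|\widehat L_I(t)-L(t)|\le\sqrt\varepsilon A\min\{o(t),\bar N(t)\}+3\gamma\sqrt{\mu\bar N(t)}.\tag{B.9}$$
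By (B.8), we may assume $o(t)\le\bar N(t;y)$. At any point of $\mathcal G$,
$$\bar N(t)\le C\bar N(t+\eta)\le C\{L(t)/\eta+\mu\}.$$
Since $\gamma\le\eta$, Lemma B.1(b) lets us replace $L$ by $|\tilde L|$ here. Also $|\tilde L(t;y)|\le C\Lambda\bar N(t;y)$. Hence $\sup_{E_i}\bar N(t)\le A\bar N(t;y)$. Now (B.5) gives $\operatorname{osc}_{E_i'}S(t)\le2o(t)+A\sqrt{\mu\bar N(t;y)}$. Combining this with (B.5) and (B.6) proves (B.9).

**Step (iv): passage to the norm.** Take $g$ from Lemma B.3 with $u=2^i$. Put $e_0=0$ and $e_k=\sqrt\varepsilon Ag_k+\gamma\Lambda^{15}b_k$ for $k\ge1$. By Lemmas B.2(b) and B.3,
$$\lambda\cdot e\le\tau2^{i-2}W_\lambda\qquad(\lambda\in\mathcal F).\tag{B.10}$$
For $k\ge\mu$, (B.4), (B.9) and Lemma B.3 give $|\widehat L_I(t)-L(t)|\le e_k+\Delta_k(t)$. We deduce that, on $[0,3\Lambda]$,
$$\max_{0\le k\le|I|}\{T_k-e_k-kt\}-\mathrm{negl}\le\widehat L_I(t)\le\max_{0\le k\le|I|}\{T_k+\min(e_k,k)-kt\}+\mathrm{negl}.\tag{B.11}$$

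The lower bound is immediate for $k\ge\mu$. For $k<\mu$, (B.7) gives $kt+\widehat L_I(t)\ge T_k-2\ell k-\mathrm{negl}$, and $b_k=k$.

For the upper bound, suppose first that $k=N(t)\ge\mu$. Then $\Delta_k(t)=0$, and (B.8) also bounds the error by $k$. If $N(t)<\mu$, use (B.7) with $k=\#\{j\in I:|y_j|>t-\ell\}$. In this case $k\le C\mu$, so $k\le Cb_k$.

We now show that
$$\sup_{\lambda\in\mathcal F}\lambda\cdot(T-2e)\le\|\widehat Y\|\le\sup_{\lambda\in\mathcal F}\lambda\cdot(T+2e).\tag{B.12}$$
Given $\lambda\in\mathcal F$, the vector with entries $v_{I,l}=\sum_{k\ge l}\lambda_{I,k}$ lies in the dual unit ball. Let $k_I(s)=\#\{l:v_{I,l}>s\}$ and $k(s)=\sum_Ik_I(s)$. By (B.11), and since $e_k\ge\gamma$ for $k\ge1$,
$$\|\widehat Y\|\ge\int_0^\infty\widehat T_{k(s)}\,ds\ge\int_0^\infty\sum_I(T-2e)_{I,k_I(s)}\,ds=\lambda\cdot(T-2e).$$

For the other inequality, choose $x\ge0$ so that, in each class, $k\mapsto T_k(x)$ is the least nondecreasing concave majorant of $T_k(y)+\min(e_k,k)$. Then $\|x\|_\infty\le3\Lambda$, and (B.11) gives $\widehat L(t)\le\sum_j(x_j-t)_++\mathrm{negl}$. By (2.1), $\widehat Y$ is weakly majorized by $x'=x+\mathrm{negl}\cdot\mathbf 1$. Hence $\|\widehat Y\|\le\|x'\|=F_\lambda(x')$ for some $\lambda\in\mathcal F$.

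For $k\ge1$, the majorant at $k$ is an average of the original sequence over a random rank $k'$ with $1\le\mathbb Ek'\le k$. Since $\mathbb Ee_{k'}\ge\gamma/d$, we get $T_k(x')\le\mathbb E(T_{k'}(y)+2e_{k'})$. Redistribute each mass $\lambda_{I,k}$ according to the law of $k'$ to obtain $\lambda'$. For every vector, $k\mapsto T_k$ is concave and nondecreasing, so $F_{\lambda'}\le F_\lambda$. Thus $\lambda'\in\mathcal F$, which proves (B.12).

**Step (v): conclusion.** By (B.10) and (B.12), $f(y)\le-\tau$ implies $\|\widehat Y\|\le z$, and $f(y)>\tau$ implies $\|\widehat Y\|>z$. Writing $\Pi(\vartheta,u)=\mathbb P(f(\vartheta+G)\le u)$, we have
$$\Pi(\vartheta,-\tau)-C/\Lambda\le\mathbb P(\|\widehat Y\|\le z)\le\Pi(\vartheta,\tau)+C/\Lambda.$$
Put $\kappa=2\tau$. Interpolate with the point $(0,-1/2)$, using the log-concavity of $\Pi$ and Lemma B.2(c). This gives
$$\Pi((1-\kappa)\vartheta,0)\ge e^{-2/\Lambda}\Pi(\vartheta,\tau),\qquad\Pi(\vartheta,-\tau)\ge e^{-2/\Lambda}\Pi(\vartheta/(1-\kappa),0).$$
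Finally, $\vartheta_j=\rho_j\sqrt{n'/n}\,\theta_j=\{1+O(\Lambda^{-2})\}\theta_j$, so both vectors $(1-\kappa)^{\pm1}\vartheta$ belong to $\mathcal U(\theta)$. ∎

### B.2. Proof of Theorem 3.2

Assume $J\le\Lambda$, as otherwise there is nothing to prove. Condition on (B.1). The reference differences are centered, have the covariance of $X_1$, and satisfy (M) with constant $2K$. The preceding proof therefore applies to the i.i.d. vectors $\widehat Y^b$, with $\vartheta=0$.

For $0<u<1$, the set $\{V\le u\}$ is a ball of a symmetric norm. By the Dvoretzky–Kiefer–Wolfowitz inequality, the following hold with probability at least $1-C/\Lambda$:

- $\sup_x|\widehat V(x)-V(x)|\le C/\Lambda$;
- the empirical distribution function of the $V(\widehat Y^b)$ is uniformly within $C/\Lambda$ of the distribution function of $V(G)$.

The latter function is $J$-Lipschitz, because $V(G)$ is a maximum of $J$ uniform variables. Consequently
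$$\{V>q_{1-\alpha+CJ/\Lambda}\}\subset\{\widehat V>\hat q\}\subset\{V>q_{1-\alpha-CJ/\Lambda}\},$$
where quantiles of order outside $(0,1)$ are infinite. If $\|\theta\|_\infty\le\Lambda$, apply Theorem 3.1 to the two deterministic sets.

By Chebyshev's inequality and the median bound, $\sqrt n|\tilde m_j-m_j|/\sigma_j\le C\sqrt\Lambda$ for all $j$, except with negligible probability. On this event (2.3) fails under $H_0$ and holds when $\|\theta\|_\infty>\Lambda$. ∎

### B.3. Proof of Theorem 3.3

Let $C_2$ be the constant of Theorem 3.2. Use the nominal level $\alpha-C_2/\Lambda$, which gives the first assertion, and put $\alpha'=\alpha-2C_2/\Lambda$.

Let $\Theta_0$ be the closure of $\Theta\cap[-\Lambda,\Lambda]^d$. The screen (2.3) handles the rest of $\Theta$, so assume $\Theta_0\ne\emptyset$. By compactness and the minimax theorem, there are a least favourable prior $\nu$ on $\Theta_0$ and a maximin level $\alpha'$ test that is most powerful against $\nu$. The Bayes power is convex and invariant in the prior, so we may take $\nu$ invariant.

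If $\nu$ is the point mass at zero, then $\beta^*_{\alpha'}(\Theta_0)=\alpha'$, and every symmetric norm test attains this value by Lemma A.1(a). Otherwise the likelihood ratio $\int e^{\theta^\top y-\|\theta\|_2^2/2}\nu(d\theta)$ is convex, invariant and analytic, and tends to infinity with $y$. By the Neyman–Pearson lemma, the maximin test accepts on a ball of a symmetric norm. Choose this norm. Its Gaussian power on $\Theta_0$ is at least
$$\beta^*_{\alpha'}(\Theta_0)\ge(\alpha'/\alpha)\beta_\alpha^*(\Theta).$$

For $\mathbf R=I$, this power is even and nondecreasing in each $|\theta_j|$, as is seen by conditioning on the other coordinates. If $\theta=(1+2/\Lambda)\theta^0$ and $\theta'\in\mathcal U(\theta)$, then $|\theta_j'|\ge|\theta^0_j|$ for all $j$. Theorem 3.2 completes the proof. ∎

## Appendix C. Proof of lemmas in Appendix B

### C.1. Proof of Lemma B.1

Index the numbers $\pm Y_j$ of a class by *signed indices* $v$, with vectors $a_v=\pm a_j$. Call $v,v'$ *close* if $\|a_v-a_{v'}\|_2\le r$. By (B.2), a set of $M$ signed indices contains at most $8\mu M$ close ordered pairs. The event $\|G\|_\infty>\Lambda$ has negligible probability.

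*Part (a).* Let $k\ge32\mu$ and $3k\le2|I|$, and let $\mathcal E=\{Y_{(k)}-Y_{(3k)}\le\eta\}$. There are at most $16\mu k\le k^2/2$ close pairs between the ranks $(k,2k]$ and $(2k,3k]$. By averaging, some perfect matching of these two groups has at least $k/2$ pairs that are not close.

Let $F$ be the sum of the $2k$ largest signed coordinates. Let $G'$ be an independent copy of $G$, and put $s=\Lambda^{-9}$. Exchanging a matched pair whenever this increases the sum shows that, on $\mathcal E$,
$$F(Y+sG')+F(Y-sG')-2F(Y)\ge\sum_{(v,v')\text{ matched}}(s|G'_v-G'_{v'}|-\eta)_+.$$
Given $Y$, the right side has mean at least $ksr/4$. The left side is always nonnegative, by convexity. Since $Y\pm sG'$ has the law of $\vartheta+\sqrt{1+s^2}\,G$, its mean is at most $2ks^2\Lambda$. Thus $\mathbb P(\mathcal E)\le8\Lambda^{-4}$.

Exclude $\mathcal E$ for all classes and all dyadic $k$. Given $t$, take the least dyadic $k$ with $k>N(t)$ and $k\ge32\mu$. Then $N(t-\eta)<3k\le C\bar N(t)$; this is trivial if $3k>2|I|$.

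*Part (b).* Fix an even function $\chi$ with $0\le\chi\le1$, equal to 1 on $[-1,1]$, supported in $[-2,2]$, and satisfying $|\chi^{(l)}|\le(Cl^2)^l$. Its inverse Fourier transform $\Psi$ obeys $|\Psi(x)|\le Ce^{-c\sqrt{|x|}}$. Put $\Omega=\Lambda^{21}/\gamma$ and $p=(\cdot)_+*\Omega\Psi(\Omega\,\cdot)$. The remainder $q(x)=x_+-p(x)$ satisfies
$$q(x)=-\frac1{2\pi}\int\frac{1-\chi(\nu/\Omega)}{\nu^2}e^{i\nu x}d\nu,\qquad|q(x)|\le Ce^{-c\sqrt{\Omega|x|}}.\tag{C.1}$$

We bound $\sum_vw_v\mathbb E_\zeta q(x_v+\sqrt{1-\rho_v^2}\,\zeta-t)$, where $x_v=\pm x_j$. The case $\rho\equiv1$ is allowed and gives the statements without $\mathcal M$.

Write $G=G^0+G^1$, with independent centered Gaussian terms of covariances $(1-s^2)\mathbf R$ and $s^2\mathbf R$, where now $s=\eta/(8\Lambda)$. Then $\|G^1\|_\infty\le\eta/8$, except with negligible probability. For $t_0$ in a grid of spacing $\eta/8$, let $\mathcal J$ be the set of signed indices at which $\vartheta+G^0$ exceeds $t_0-\eta/2$.

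For $t\in[t_0,t_0+\eta/8]$ we have $|\mathcal J|\le N(t-\eta)$. Outside $\mathcal J$ we have $x_v-t\le-\eta/4$, so those terms are negligible by (C.1). Uniformly in $t$, the sum over $\mathcal J$ is at most
$$\int_{|\nu|\ge\Omega}\nu^{-2}\Big|\sum_{v\in\mathcal J}w_ve^{-\nu^2(1-\rho_v^2)/2}e^{i\nu x_v}\Big|\,d\nu\tag{C.2}$$
in absolute value. Given $G^0$, the inner sum has second moment at most
$$8\mu|\mathcal J|+|\mathcal J|^2e^{-\Omega^2s^2r^2/8}\le9\mu|\mathcal J|,$$
as is seen by separating the close pairs from the others. Hence (C.2) has conditional mean at most $C\sqrt{\mu|\mathcal J|}/\Omega$.

There are $O(\Lambda^{16})$ pairs of a class and a grid point. Apply Markov's inequality with factor $\Lambda^{18}$ for $w\equiv1$, and with factor $\Lambda^{18}(D_0+1)$ for $w\in\mathcal W$. With part (a), this proves (b) for $p$ in place of $\pi$, with $\gamma/2$ in place of $\gamma$, outside an event of probability $O(\Lambda^{-2})$.

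Finally, $|p^{(l)}|\le C(2\Omega)^l$ for $l\ge2$. Let $\pi$ be the Taylor polynomial of $p$ at zero, of degree $D_0=\lceil100\Omega\Lambda\rceil$. Its error is at most $C(2\Omega|x|)^{D_0+1}/(D_0+1)!$, which is $O(e^{-\Lambda})$ for $|x|\le7\Lambda$. The same holds after applying $\mathcal M$, since $\varepsilon D_0\le1$.

*Part (c).* On $[t-\eta,t+\eta]$, the second derivative of $\sum_vp(y_v-\cdot)$ is at most $C\Omega N(t-2\eta)+\mathrm{negl}$ in absolute value. Now use (a) and (b).

*Part (d).* Require that, within a cell, every $y_{(l)}$ varies by at most $\gamma$, and every $\tilde L^w(t)$, $|t|\le4\Lambda$, varies by at most $\gamma$. By monotonicity in $l$, the first requirement needs at most $(2d+1)^{C\Lambda/\gamma}$ cells per class. For the second, $\tilde L^w$ is a polynomial in $t$ of degree at most $D_0$, bounded by $Cd\Lambda$. It needs at most $(Cd\Lambda/\gamma)^{D_0+1}$ cells per class and weight.

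Thus $e^A$ cells suffice. Delete those of probability below $e^{-A}\Lambda^{-2}$. In a cell, the values of $\bar N(t)$ are comparable by (a), so (b) gives the bound for $L^w$. For $k<\mu$, the bound for $T_k$ is immediate. For $k\ge\mu$, take $t=y_{(k)}$. Then
$$T_k(y')-T_k(y)\le L(t;y')-L(t;y)\le C\gamma\sqrt{\mu k},$$
and we may exchange $y$ and $y'$. ∎

### C.2. Proof of Lemma B.2

We first prove an anti-concentration bound within one class.

**Lemma C.1.** *Let $F$ be a symmetric norm on $\mathbb R^I$ with $F(\mathbf 1)=1$ and $F(y)\ge y_{(k)}$ for all $y$. For $u=\Lambda^{-5}b_k/k$ and every $t_0$, we have $\mathbb P(t_0-u<F(G)\le t_0)\le1/\Lambda$.*

*Proof.* Suppose the probability exceeds $1/\Lambda$. By symmetry, $|I|^{-1}\sum_j|y_j|\le F(y)\le\|y\|_\infty$. If $F(G)\le t_0$, at least half of the $|G_j|$ are at most $2t_0$. So $\mathbb P(F(G)\le t_0)\le4t_0$, and $t_0>1/(4\Lambda)$. Put $t_1=t_0-1/(4\Lambda^2)\ge1/(8\Lambda)$.

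Keep each index independently with probability $1/(2k)$. The chance that no kept $|G_j|$ exceeds $t$ is $\mathbb E(1-\frac1{2k})^{N(t;G)}$. At $t_0$ it is at least $1/(2\Lambda)$. By Lemma A.1(d), it is at least $1/(4\Lambda)$ at $t_1$. Hence
$$\mathbb P(N(t_1;G)\le k\Lambda)\ge1/(8\Lambda).$$

Now sample indices with probability $\min(1,\Lambda/\mu)$. The sample contains a neighbour of every $j\in I$, except with probability $de^{-\Lambda}$. By Markov's inequality and averaging, there is a fixed set $I_0$ containing a neighbour of every $j\in I$ such that, with probability at least $1/(32\Lambda)$, at most $M=2k\Lambda^2/\mu$ of its $|G_j|$ exceed $t_1$.

There are at most $(d+1)^M$ possible sets of exceedances. Take the most likely one, and impose the missing constraints $|G_j|\le t_1$ by Lemma A.1(c). This gives
$$\mathbb P\Big(\max_{j\in I_0}|G_j|\le t_1\Big)\ge(32\Lambda)^{-1}\{16\Lambda(d+1)\}^{-M}.$$
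The event that $|G_j\pm G_l|\le r\Lambda$ whenever $\|a_j\pm a_l\|_2\le r$ is convex and symmetric, and has probability at least $1/2$. Another use of Lemma A.1(c) yields
$$\mathbb P(F(G)\le t_1+r\Lambda)\ge\exp\{-\Lambda^3(1+k/\mu)\}.$$

We have $t_1+r\Lambda\le t_0-u-\Lambda^{-2}/8$ and $\mathbb P(F(G)\le t_0-u)\le1-1/\Lambda$. The concave function of Lemma A.1(b) therefore has slope at most $C\Lambda^{7/2}\sqrt{1+k/\mu}$ on $[t_0-u,t_0]$. The probability in question is thus at most $C\Lambda^{-3/2}$, a contradiction. ∎

*Part (a).* The function $u\mapsto\log\mathbb P(f_\lambda(G)\le u)$ is concave and nonpositive. It increases by at least $1/\Lambda$ between $-1$ and $0$. Extrapolating gives the bound.

*Part (b).* Let $\lambda'\ne0$ be the restriction of $\lambda$ to one class and one dyadic block of ranks, and put $\lambda''=\lambda-\lambda'$. Let $q'$ and $q''$ be the $e^{-\Lambda}$-quantiles of $F_{\lambda'}(G)$ and $F_{\lambda''}(G)$. By Lemma A.1(c), $\mathbb P(F_\lambda(G)\le q'+q'')\ge e^{-2\Lambda}$. Part (a) then gives $q'+q''\ge z-2\Lambda^2W_\lambda$. Therefore
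$$\mathbb P(q'<F_{\lambda'}(G)\le q'+2\Lambda^2W_\lambda)\ge\mathbb P(F_\lambda(G)\le z)-2e^{-\Lambda}>1/\Lambda.$$
Apply Lemma C.1 to $F_{\lambda'}/F_{\lambda'}(\mathbf 1)$, with $k$ the largest rank of the block. We get $\lambda'\cdot b\le C\Lambda^7W_\lambda$. There are at most $\Lambda^2$ blocks, and summing over them proves (b).

*Part (c).* Use Lemma B.1 with $\vartheta=0$, $\rho\equiv1$ and $\gamma=\eta$, so that $A$ is an absolute power of $\Lambda$. By (b), each $f_\lambda$ oscillates by at most $C\eta\Lambda^{10}\le1/8$ on a cell.

Intersect the cells with $\{f\le0\}$, and keep the pieces $B_l$ of probability at least $e^{-A}/\Lambda$. Their union $E$ has probability at least $6/\Lambda$. By the definition of $W_\lambda$, $\mathbb E[f_\lambda(G)\mid G\in E]\le-5/6$ for every $\lambda$.

Let $p_l=\mathbb P(G\in B_l\mid G\in E)$. On the Minkowski combination $\sum_lp_l\operatorname{conv}(B_l)$, convexity gives $f_\lambda\le-5/6+1/8$ for every $\lambda$. By Lemma A.1(a), this set has probability at least $e^{-A}/\Lambda$. ∎

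### C.3. Proof of Lemma B.3

For each class, consider the evaluation functionals on $\mathcal P$ at points of $E$. Choose among them a basis of their span whose determinant is at least half the supremum. By Cramer's rule, every such functional has coefficients at most 2 in absolute value in this basis. Collect the chosen points over all classes and add $y_0=y$. We obtain $y_0,\dots,y_M\in E$, with $M\le A$, such that
$$\operatorname{osc}_EP\le4\sum_{l=0}^M|P(y_l)-x|\qquad(P\in\mathcal P,\ x\in\mathbb R).\tag{C.3}$$

*A common lower envelope.* Let $\mathcal K_l$ be the set of vectors $x$ satisfying
$$L^w(t;x)\le L^w(t;y_l)+A\sqrt{\mu\bar N(t;y_l)}\tag{C.4}$$
for all classes, all $t\in[0,4\Lambda]$, and all $w$ such that $w$ or $1-w$ belongs to $\mathcal W$. This set is closed, convex and origin symmetric. By Lemma B.1(d), it contains the cell of $y_l$. Lemma A.1(a) gives $\mathbb P(G\in\mathcal K_l)\ge e^{-A}$. By Lemma A.1(c), the set $\mathcal K=\bigcap_l\mathcal K_l$ also has $\mathbb P(G\in\mathcal K)\ge e^{-A}$.

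Put
$$L_*^w(t)=\mathbb E[L^w(t;G)\mid G\in\mathcal K],\qquad L_*=L_*^1,\qquad c_k=\min_{t\ge0}\{kt+L_*(t)\}.$$
Then $L_*^w$ satisfies (C.4). Using this for $w$ and for $1-w$ gives
$$|L^w(t;y_l)-L^w_*(t)|\le L(t;y_l)-L_*(t)+A\sqrt{\mu\bar N(t;y_l)}.\tag{C.5}$$

*The envelope is close in norm.* We claim that $c_k\le T_k(y_l)+Ab_k$. For $k\ge\mu$, evaluate (C.4) at $t_l=(y_l)_{(k)}$. For $k<\mu$, the bound on $\mathbb P(G\in\mathcal K)$ gives $L_*(t)\le1$ at some $t\le A$, so $c_k\le Ak=Ab_k$.

On the other hand, $c_k\ge\mathbb E[T_k(G)\mid G\in\mathcal K]$. Lemma B.2(a) gives $\mathbb E[f_\lambda(G)\mid G\in\mathcal K]\ge-A$. Therefore $\lambda\cdot c\ge z-AW_\lambda$. Define
$$g_k=b_k+\sum_{l=0}^M|T_k(y_l)-c_k|.$$
Since $F_\lambda(y_l)\le z+uW_\lambda$, Lemma B.2(b) gives
$$\lambda\cdot g\le\sum_l\{F_\lambda(y_l)-\lambda\cdot c\}+A\,\lambda\cdot b\le AuW_\lambda.$$

*The envelope is curved.* Given $G\in\mathcal K$, the density of $G_j$ is $\phi$ times an even log-concave function, by Lemma A.1(a). The hazard rate of $|G_j|$ is therefore at least $\phi/(1-\Phi)\ge1/2$. Thus $N_*=-L_*'$ satisfies $-N_*'\ge N_*/2$ on $[0,\infty)$, and $N_*(0)=|I|$. Let $N_*(t_*)=k$. Integrating twice,
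$$kt+L_*(t)-c_k\ge\tfrac18k\min(|t-t_*|,1)^2\qquad(t\ge0).\tag{C.6}$$

*Conclusion.* Fix $k\ge\mu$ and $t\in[0,3\Lambda]$, and write $Q=g_k+\Delta_k(t;y)$. Apply (C.4) and (C.6) at $t_l$ for $y_l$, and at $t$ for $y_0$. This gives
$$k\min(|t_l-t_*|,1)^2\le AQ\quad\text{for all }l,\qquad k\min(|t-t_*|,1)^2\le AQ.$$
If one of these distances exceeds $\eta/2$, then $k\le AQ$, and (B.4) gives $\bar N(t;y)\le AQ$.

Otherwise, for every $l$, we have $|t-t_l|\le\eta$, $k(t-t_l)^2\le AQ$ and $\bar N(t;y_l)\le Ck$. The nonnegative function $\Delta_k(\cdot\,;y_l)$ vanishes at $t_l$, so Lemma B.1(c) gives $\Delta_k(t;y_l)\le AQ$. Hence
$$L(t;y_l)-L_*(t)\le\Delta_k(t;y_l)+T_k(y_l)-c_k\le AQ.$$
By (C.5) and Lemma B.1(b), $|\tilde L^w(t;y_l)-L_*^w(t)|\le AQ$. Now (C.3) gives $o(t)\le AQ$. ∎

## Appendix D. Proof of useful lemmas in Appendix A

### D.1. Proof of Lemma A.2

Let $q\not\equiv0$ be a trigonometric polynomial of degree at most $D$. Factoring it gives $|q'(s)/q(s)|\le D+\sum_l|e^{is}-w_l|^{-1}$, with at most $2D$ complex roots $w_l$. For $s$ uniform on the circle, each term of the sum exceeds $x$ with probability at most $C/x$. Therefore $\mathbb P(|q'(s)|>x|q(s)|)\le CD^2/x$.

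Let $Q$ be a polynomial of degree at most $D$, and let $Z'$ be an independent copy of $Z$. Apply the last bound to $q(s)=Q(Z\cos s+Z'\sin s)$ and to $q'$. By rotation invariance,
$$\mathbb P(|q'(0)|>x|q(0)|)+\mathbb P(|q''(0)|>x^2|q(0)|)\le CD^2/x.\tag{D.1}$$
By hypercontractivity and the Paley–Zygmund inequality, a Gaussian polynomial of degree at most two is at least half its $L_2$-norm in absolute value with probability at least $c$.

Given $Z$, the variable $q''(0)$ is such a polynomial in $Z'$, with mean $-\mathcal LQ(Z)$. So (D.1) gives $\mathbb P(|\mathcal LQ(Z)|>2x^2|Q(Z)|)\le CD^2/x$. Use this for $Q=\binom{\mathcal L}kP$, $k<D$, together with $(k+1)\binom{\mathcal L}{k+1}=(\mathcal L-k)\binom{\mathcal L}k$. This proves the second bound.

For the first bound, take $Q=\langle\nabla^kP,\Xi\rangle$, with an independent standard Gaussian tensor $\Xi$. Given $Z$, $q(0)$ is centered normal with standard deviation $\|\nabla^kP(Z)\|_{\rm HS}$. Also $q'(0)$ is bilinear in $(\Xi,Z')$, with $L_2$-norm $\|\nabla^{k+1}P(Z)\|_{\rm HS}$. Thus (D.1) gives
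$$\mathbb P\big(\|\nabla^{k+1}P(Z)\|_{\rm HS}>Cx\|\nabla^kP(Z)\|_{\rm HS}\big)\le CD^2/x.$$
In both cases take $x=CD^3/\delta$ and a union bound over $k<D$. ∎

### D.2. Proof of Lemma A.3

We may assume that no $P_l$ is zero. For $P=P_l$, let $P^\flat$ be obtained by multiplying the Hermite component of degree $k$ by $n^k(n-k)!/n!$. This factor equals $\mathbb E(n/\Gamma)^k$, where $\Gamma$ has the Gamma law with shape $n+1$. Hence
$$P^\flat=\sum_{k\le D}\mathbb E(n/\Gamma-1)^k\binom{\mathcal L}kP.$$
By Cauchy–Schwarz, $\mathbb E|n/\Gamma-1|^k\le(CD/\sqrt n)^k$. Apply Lemma A.2 to all the $P_l$ and $P_l^\flat$. With $H=(2MD/\delta)^C$ and probability at least $1-\delta/2$, we have for all $l$ and $k$
$$|P_l^\flat(Z)-P_l(Z)|\le\tfrac\delta4|P_l(Z)|,\qquad\|\nabla^kP_l^\flat(Z)\|_{\rm HS}\le H^k|P_l^\flat(Z)|.\tag{D.2}$$

Write $Z=n^{-1/2}\sum_iZ_i$ with i.i.d. standard Gaussian $Z_i$. On polynomials of degree at most $D$, consider the commuting operators
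$$\mathcal A_i=1+n^{-1/2}\partial_{\xi_i},\qquad\mathcal B_i=\exp\Big(n^{-1/2}\partial_{Z_i}-\frac{\operatorname{tr}\nabla^2}{2n}\Big).$$
They preserve the top degree part, so they send nonzero polynomials to nonzero polynomials. For $Q_l(x)=\mathbb EP_l^\flat(x+Z)$,
$$\Big(\prod_i\mathcal A_iQ_l\Big)(0)=U(P_l),\qquad\prod_i\mathcal B_iQ_l=P_l^\flat(\cdot+Z).$$

Give the polynomials the Hilbert norm $|Q|_*^2=\sum_k(2H)^{-2k}\|\nabla^kQ(0)\|_{\rm HS}^2$. Then $\sum_j|\partial_jQ|_*^2\le4H^2|Q|_*^2$. By (M) and Minkowski's inequality,
$$(\mathbb E|\partial_{\xi_i}Q|_*^3)^{1/3}\le2KH|Q|_*.$$
In the Hermite expansion of $\mathcal B_iQ$ in $Z_i$, the term of degree $k$ has $L_2$-norm at most $(2H/\sqrt n)^k|Q|_*$. By hypercontractivity, $\mathcal B_iQ$ therefore equals $Q+n^{-1/2}\partial_{Z_i}Q$ plus a centered remainder of $L_3$-norm at most $CH^2|Q|_*/n$.

Define $\Upsilon(Q)=(\log|Q|_*,\,Q(0)/|Q|_*)$. For $1\le k\le3$, its $k$th derivative has norm at most $C|Q|_*^{-k}$. Put $\delta'=c\delta$. Let $\varphi:\mathbb R^{2M}\to[0,1]$ have its first three derivatives bounded by $(M/\delta')^C$, and consider $\varphi(\Upsilon(\cdot),\dots,\Upsilon(\cdot))$ as a function of $M$ polynomials.

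Replace $\mathcal A_i$ by $\mathcal B_i$ one index at a time, conditioning on the other factors. Expand to second order about the polynomials obtained by omitting the $i$th factor. The remainder is at most $(M/\delta')^C$ times the cube of the largest relative increment in $|\cdot|_*$. This follows from Taylor's theorem when that increment is at most $1/2$, and from the boundedness of $\varphi$ otherwise.

The first order terms have mean zero. The increments $n^{-1/2}\partial_{\xi_i}$ and $n^{-1/2}\partial_{Z_i}$ have the same second moments. Each replacement therefore costs at most $(M/\delta')^C(KH)^3n^{-3/2}$, and the total cost is at most $\delta'$.

Take for $\varphi$ the mollified indicator of a neighbourhood of an arbitrary closed set. The laws of the two vectors of $\Upsilon$-values are then at Prokhorov distance at most $\delta'$. By Strassen's (1965) theorem they can be coupled within $2\delta'$ with probability at least $1-2\delta'$. Extend this coupling to $(\xi_i)$ and $Z$ by conditional distributions.

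On (D.2), $|P_l^\flat(Z)|\ge\frac12|P_l^\flat(\cdot+Z)|_*$. Closeness of the $\Upsilon$-values thus gives $|U(P_l)-P_l^\flat(Z)|\le C\delta'|P_l^\flat(Z)|$. The first bound in (D.2) finishes the proof. ∎
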